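\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\Peak}{\mathrm{Peak}}
\newcommand{\Ot}{\widetilde O}

\title{Optimal Checkpoint Selection in Linear Time\\ for Networks with Arbitrary Skip Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intermediate results of the forward phase take up much of the GPU memory used to train a deep network. Rematerialization stores only some of them, the \emph{checkpoints}, and recomputes the others during the backward phase. For a linear network of $n$ layers, Hong, Tsai, Wang, Liu and Wu find the checkpoints of least peak memory in $O(n)$ time under a memory model derived from PyTorch, and in $O(n^3)$ time under the older model of Chen et al. They leave general networks open. We strengthen both results. We first lower the cubic bound to $\Ot(n^{5/2})$ by a reduction to shortest paths in a changing planar graph. We then prove our main result, which extends the linear-time theorem to every computation graph. Given $n$ operations in their execution order, with $m$ dependencies, we find the optimal checkpoints in $O(n+m)$ time, and a segment boundary may cross any number of skip connections. Finally, we show that the problem becomes NP-hard if the execution order must also be chosen, or if each checkpoint is released as soon as no later segment needs it.
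\end{abstract}

\section{Introduction}

\subsection{The Memory Cost of Training}

Training a network takes much more memory than evaluating it, because the backward phase reads the intermediate results of the forward phase. Rematerialization~\cite{chen} reduces this cost. The computation is cut into segments, only the data that cross a cut are stored, and each segment is recomputed once, just before its gradients are needed. The peak memory depends on where the cuts are.

Hong et al.~\cite{hong} study this choice for \emph{linear} networks, in which each layer reads only the layer before it. Their main theorem solves the \emph{dynamic checkpoint selection problem} in $O(n)$ time. In that problem checkpoints are freed as the backward phase passes them, and gradients take memory too. They also solve the \emph{checkpoint selection problem}, in which checkpoints are never freed, in $O(n^3)$ time. They name the extension to general networks as future work.

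A network with skip connections can be treated as linear by allowing only the cuts that a single tensor crosses. This can waste a great deal of memory. Suppose that all tensors have unit size and each layer reads the two before it. Then no interior cut is allowed, and the peak is at least $n$. Cutting after every $\lceil\sqrt n\,\rceil$ layers, and storing two tensors per cut, gives a peak of at most $3\sqrt n+O(1)$.

This paper has three results.
\begin{enumerate}
\item The checkpoint selection problem of~\cite{hong} can be solved in $\Ot(n^{5/2})$ time (Theorem~\ref{thm:static}). Here $\Ot$ hides factors polylogarithmic in $n$.
\item The dynamic checkpoint selection problem can be solved in $O(n+m)$ time on any computation graph with $n$ operations, $m$ edges and a given execution order (Theorem~\ref{thm:main}). This is our main result. The main theorem of~\cite{hong} is the case in which the graph is a path.
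\item The execution order and the release rule are both essential to the second result. Optimizing the order, or releasing checkpoints eagerly, makes the problem NP-hard (Theorems~\ref{thm:order} and~\ref{thm:eager}).
\end{enumerate}
Running times refer to a random access machine with words of $\Omega(\log n)$ bits, on which data sizes are added, subtracted and compared in constant time. The results concern memory models, and we report no measurements.

\subsection{Analysis of Backward Propagation}\label{sec:model}

A \emph{computation graph} has vertices $0,\dots,n$, numbered in execution order, where $n\ge1$. Vertex $0$ is the input. Vertex $u\ge1$ stands for an operation and for the tensor that it produces. An edge $(v,u)$, with $v<u$, means that operation $u$ reads tensor $v$. There are $m$ edges, and every tensor except the output $n$ is read at least once. Tensor $v$ has size $d_v\ge0$. The network is \emph{linear} if its edges are the pairs $(v,v+1)$.

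Let $\ell(v)$ be the last operation that reads $v$, and put $\ell(n)=n+1$. The \emph{frontier} at position $k$, for $0\le k<n$, and its size are
\[
F(k)=\{v: v\le k<\ell(v)\},\qquad b_k=\sum_{v\in F(k)}d_v .
\]
The forward phase needs exactly the tensors of $F(k)$ in order to resume after operation $k$. These are also the tensors whose gradients are pending once the backward phase has processed operation $k+1$. In a linear network $b_k=d_k$.

A \emph{cut set} is a set $C=\{c_0,\dots,c_r\}$ with $0=c_0<\dots<c_r=n$. Two consecutive cuts $h<i$ define the \emph{segment} $(h,i]$. Algorithm~\ref{alg:train} trains the network with a given cut set. It is the procedure that Hong et al.\ derive from PyTorch~\cite[Algorithm~4]{hong}, with frontiers in the place of single tensors. Storing the frontier of each cut is the canonical strategy of Kusumoto et al.~\cite{kusumoto}.

\begin{algorithm}[ht]
\caption{Training a Computation Graph with Checkpoints}\label{alg:train}
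\begin{algorithmic}
\For{each segment $(h,i]$, from first to last} \Comment{forward phase}
  \State Run operations $h+1,\dots,i$
  \State Keep the tensors $v\in(h,i]$ with $\ell(v)>i$ as checkpoints; free the others in $(h,i]$
\EndFor
\For{each segment $(h,i]$, from last to first} \Comment{backward phase}
  \State Recompute the freed tensors of $(h,i]$
  \State Resize the gradient buffer to $\max_{h\le k<i}b_k$
  \For{$u\gets i$ down to $h+1$}
    \State Propagate gradients through operation $u$ and free tensor $u$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A tensor that crosses several cuts is stored only once. The price of a cut therefore depends on the previous cut, and this is the new difficulty on general graphs.

\section{Related Work}

\subsection{Checkpoints for linear networks}

For layers of equal size, Griewank and Walther~\cite{griewank} give optimal schedules with repeated recomputation, and Chen et al.~\cite{chen} obtain $O(\sqrt n)$ memory with one extra forward pass. For unequal sizes, Feng and Huang~\cite{feng} minimize the checkpoint memory plus the largest segment. They try all $O(n^2)$ bounds on the segment and solve a shortest path problem for each. Hong et al.~\cite{hong} solve each of these problems in linear time, for a total of $O(n^3)$. Apart from the two end tensors, this objective is the weighted vertex integrity of a path. The interval graph algorithms for that measure~\cite{drange} are not subcubic either.

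Beaumont et al.~\cite{beaumont} minimize training time on a heterogeneous chain under a memory budget. Their dynamic program is pseudo-polynomial, and their objective differs from ours.

\subsection{Checkpoints for general networks}

Feng and Huang also treat general graphs, through segments that have one entry and one exit. Their objective never frees a checkpoint. The closest work to our main result, after~\cite{hong}, is that of Kusumoto et al.~\cite{kusumoto}. They cut a graph along a chain of lower sets, with a different estimate of the gradient memory. They optimize recomputation time under a budget and find the least feasible budget by binary search. Their exact algorithm considers all lower sets, so it does not fix the order, and it takes exponential time in general. Restricted to $n$ candidate sets, it examines $\Theta(n^2)$ pairs for each budget.

Ahrens~\cite{ahrens} gives near-linear algorithms for splitting an ordered graph into contiguous parts under either a total or a bottleneck communication cost. Our objective combines the two kinds, since it is a maximum of running totals.

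\subsection{Summary}

Table~\ref{tab:summary} compares the bounds. We know of no earlier subcubic algorithm for its first row and no earlier subquadratic algorithm for its last.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
problem & Hong et al.~\cite{hong} & this paper\\ \hline\hline
checkpoint selection, linear network & $O(n^3)$ & $\Ot(n^{5/2})$\\ \hline\hline
dynamic checkpoint selection, linear network & $O(n)$ & $O(n)$\\ \hline
dynamic checkpoint selection, any ordered graph & not treated & $O(n+m)$\\ \hline
\end{tabular}
\caption{Time needed to find a cut set of least peak memory.}\label{tab:summary}
\end{table}

\section{Checkpoint Selection Problem}

\subsection{Problem Definition}

In this section the network is linear. For a \emph{pair} $(h,i)$ with $0\le h<i\le n$, let $\sigma(h,i)=\sum_{h<v<i}d_v$. The \emph{checkpoint selection problem} asks for a cut set that minimizes
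\begin{equation}\label{eq:static}
\sum_{c\in C}d_c+\max_{1\le t\le r}\sigma(c_{t-1},c_t).
\end{equation}

Sort all pairs by $\sigma$, putting shorter pairs first in a tie. Let $E_k$ be the set of the first $k$ pairs, and let $\sigma_k$ be the value of the $k$-th pair. Then $E_n$ consists of the pairs $(h,h+1)$. Each $E_k$ is \emph{closed}: if $(h,i)\in E_k$ and $h\le h'<i'\le i$, then $(h',i')\in E_k$.

For $k\ge n$, let $\kappa_k$ be the least value of $\sum_{c\in C}d_c$ over the cut sets whose consecutive pairs all lie in $E_k$. The optimum of~\eqref{eq:static} is
\begin{equation}\label{eq:enum}
\min_{k\ge n}\,(\sigma_k+\kappa_k).
\end{equation}
Indeed, a cut set that attains $\kappa_k$ costs at most $\sigma_k+\kappa_k$. Conversely, any cut set costs at least $\sigma_k+\kappa_k$ for the least $k\ge n$ such that $E_k$ contains its consecutive pairs.

The algorithms of~\cite{feng,hong} compute each $\kappa_k$ from scratch. We compute $n$ consecutive values together.

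\subsection{A Planar Graph for Consecutive Bounds}

Fix $k_0$ and $k_1$ with $n\le k_0\le k_1\le k_0+n$. For $0\le h<n$, let $\alpha(h)$ and $\beta(h)$ be the largest $i$ such that $(h,i)$ lies in $E_{k_0}$ and in $E_{k_1}$, respectively. By closure, both functions are nondecreasing and $h<\alpha(h)\le\beta(h)$.

Call $(h,i)$ a \emph{cell} of height $i$ if $\alpha(h)\le i\le\beta(h)$. There are $n+k_1-k_0\le2n$ cells. The cells of any one height have consecutive values of $h$.

Let $\Lambda=1+\sum_v d_v$. For $k_0\le k\le k_1$, the digraph $G_k$ has as its vertices the cells and $y_0,\dots,y_n$. Its arcs are:
\begin{itemize}
\item an \emph{entry arc} $y_h\to(h,\alpha(h))$ of weight $d_h$, for each $h<n$;
\item an \emph{up arc} $(h,i-1)\to(h,i)$ whenever both are cells, of weight $0$ if $(h,i)\in E_k$ and of weight $\Lambda$ otherwise;
\item a \emph{left arc} $(h,i)\to(h-1,i)$ of weight $0$ whenever both are cells;
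\item an \emph{exit arc} of weight $0$ from the leftmost cell of height $i$, if there is one, to $y_i$;
\item a \emph{back arc} $y_i\to y_{i-1}$ of weight $0$, for each $i\ge1$.
\end{itemize}
Passing from $G_{k-1}$ to $G_k$ lowers the weight of one up arc and changes nothing else.

\begin{lemma}\label{lem:planar}
$G_k$ is planar.
\end{lemma}
\begin{proof}
The squares $Q_j=[-j-1,j]^2$, for $0\le j\le n$, are nested and have disjoint boundaries. Put $y_j$ at the lower left corner of $Q_j$, and put the cell $(h,i)$ at the point $(h,i)$, which is on the top side of $Q_i$. Draw the up, left and back arcs straight. Draw the exit arc of height $i$ leftward along the top side of $Q_i$ and then down its left side. Draw the entry arc of $y_h$ along the bottom side of $Q_h$ and then up the line $x=h$.

Arcs drawn along the same square do not overlap, and the back arcs cross nothing. The only other parts of the drawing are the disjoint vertical pieces $\{h\}\times(h,\beta(h)]$. Such a piece meets the boundary of $Q_i$ only at $(h,i)$, and only if $h<i\le\beta(h)$. If a left arc or an exit arc contains this point, then there is a cell $(h',i)$ with $h'\ge h$. Hence $\alpha(h)\le\alpha(h')\le i\le\beta(h)$. So the point is a cell, and it is an endpoint of every arc that contains it.
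\end{proof}

\begin{lemma}\label{lem:dist}
The distance from $y_0$ to $y_n$ in $G_k$ is $\kappa_k-d_n$.
\end{lemma}
\begin{proof}
For each $(h,i)\in E_k$ there is a walk of weight $d_h$ from $y_h$ to $y_i$. It takes the entry arc, goes up to height $\max(i,\alpha(h))$, goes left, exits, and takes back arcs if $i<\alpha(h)$. Its up arcs have weight $0$ by closure. Joining these walks shows that the distance is at most $\kappa_k-d_n$, which is less than $\Lambda$.

A shortest path therefore uses no arc of weight $\Lambda$. Consider an excursion of this path that leaves $y_h$ by its entry arc and runs through cells to the next $y$-vertex. We claim that each cell $(h',i)$ on it has $h'\le h$ and $(h,i)\in E_k$. This holds at the first cell, and left arcs preserve it. An up arc of weight $0$ into $(h',i)$ has $(h',i)\in E_k$, and closure then gives $(h,i)\in E_k$. So an excursion from $y_h$ to $y_i$ has $(h,i)\in E_k$.

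Let $C$ consist of $n$ and all $h$ whose entry arc is on the path. It contains $0$, and the path weighs $\sum_{c\in C}d_c-d_n$. Let $c<c'$ be consecutive in $C$, and let $y_i$ be the first $y$-vertex on the path with $i\ge c'$. It is not reached by a back arc, so it ends an excursion from some $y_h$ with $h<c'$. Since $h\in C$, we have $h\le c<c'\le i$, and closure gives $(c,c')\in E_k$. Hence $\sum_{c\in C}d_c\ge\kappa_k$.
\end{proof}

\subsection{The Subcubic Algorithm}

We use the offline distance structure of Das, Probst Gutenberg and Wulff-Nilsen, which takes $\Ot(\sqrt N)$ time per operation, in the following form.

\begin{fact}[\cite{das}]\label{fact:planar}
Let a planar digraph with $N$ vertices and nonnegative weights be given, together with a sequence of $O(N)$ weight updates and distance queries. All queries can be answered in $\Ot(N^{3/2})$ total time.
\end{fact}

\begin{theorem}\label{thm:static}
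The checkpoint selection problem for a linear network of $n$ layers can be solved in $\Ot(n^{5/2})$ time.
\end{theorem}
\begin{proof}
Sort the pairs in $O(n^2\log n)$ time, and cover the range of $k$ by $O(n)$ intervals $[k_0,k_1]$ with $k_1-k_0\le n$. Scanning the sorted list, we build the graph of each interval in $O(n)$ time. It has $O(n)$ vertices and undergoes at most $n$ weight updates, all known in advance. By Lemmas~\ref{lem:planar} and~\ref{lem:dist} and Fact~\ref{fact:planar}, we obtain $\kappa_{k_0},\dots,\kappa_{k_1}$ in $\Ot(n^{3/2})$ time. We then evaluate~\eqref{eq:enum}. For the best $k$, one run of Dijkstra's algorithm on $G_k$ yields the cut set, as in the proof of Lemma~\ref{lem:dist}.
\end{proof}

\section{Dynamic Checkpoint Selection on Computation Graphs}

\subsection{Problem Definition}

We return to arbitrary graphs and Algorithm~\ref{alg:train}. For $h<i$, define
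\begin{align}
K(h,i)&=\sum_{v:\ h<v\le i<\ell(v)}d_v, \label{eq:K}\\
U(h,i)&=\sum_{h<v\le i}d_v+\max_{h\le k<i}b_k. \label{eq:U}
\end{align}
Thus $K(h,i)$ is the size of the checkpoints that segment $(h,i]$ produces, and $U(h,i)$ is the size of the segment together with its gradient buffer. While a segment is being processed, the input and the checkpoints of the earlier segments are in memory as well. The peak memory is therefore
\begin{equation}\label{eq:peak}
\Peak(C)=d_0+\max_{1\le t\le r}\Bigl(\sum_{s=1}^{t-1}K(c_{s-1},c_s)+U(c_{t-1},c_t)\Bigr).
\end{equation}
The \emph{dynamic checkpoint selection problem} asks for a cut set that minimizes~\eqref{eq:peak}.

In a linear network $K(h,i)=d_i$ and $b_k=d_k$, so the memory charged at segment $(h,i]$ is
\[
\sum_{c\in C,\ c\le i}d_c+\sum_{h<k<i}d_k+\max_{h\le k<i}d_k .
\]
This is exactly the function $m(i)$ of~\cite{hong}, so our problem contains theirs.

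One pass over the edges gives $\ell$. The prefix sums of $d$ take $O(n)$ more time, and so do the frontier sizes, because $b_k-b_{k-1}=d_k-\sum_{v:\ell(v)=k}d_v$. From now on we assume that these arrays are available.

\subsection{Dynamic Programming}

Put $M(n)=0$, and for $h<i\le n$ define
\begin{align}
V(h,i)&=K(h,i)+M(i), \notag\\
A(h,i)&=\max\bigl(U(h,i),V(h,i)\bigr), \notag\\
M(h)&=\min_{h<i\le n}A(h,i). \label{eq:M}
\end{align}
We call $h$ the \emph{row} and $i$ the \emph{column}.

\begin{lemma}\label{lem:dp}
The least peak memory is $d_0+M(0)$. Following minimizing columns from row $0$ gives an optimal cut set.
\end{lemma}
\begin{proof}
We show by downward induction on $h<n$ that $M(h)$ is the least value of the maximum in~\eqref{eq:peak} over all sequences $h=c_0<\dots<c_r=n$. Let $c_1=i$. If $i=n$, the value is $U(h,n)$, which equals $A(h,n)$ because $K(h,n)\le U(h,n)$. If $i<n$, the first term of the maximum is $U(h,i)$. Each later term is $K(h,i)$ plus the corresponding term of the sequence that starts at $i$. So the best value with $c_1=i$ is $A(h,i)$.
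\end{proof}

In a linear network $V(h,i)$ does not depend on $h$. Hong et al.\ use this to keep the columns in a monotonic queue, discarding a column for good when an earlier column has no larger $V$. That step is not valid on general graphs.

For example, take the sizes $(d_0,\dots,d_6)=(1,4,1,2,5,1,11)$ on a linear network and add the single edge $(1,3)$. Then $(M(1),\dots,M(5))=(14,13,13,13,12)$. In row $1$, column $2$ beats column $3$ in both $U$ and $V$, with $V(1,2)=14$ and $V(1,3)=15$. Yet $(A(0,1),\dots,A(0,6))=(18,18,15,18,18,29)$, so column $3$ is the only optimal choice in row $0$.

\subsection{Linear Time}

Our algorithm rests on three observations.
\begin{itemize}
\item As $h$ decreases, $U$ grows at least as fast as $V$. A crossover of the two, which is what the algorithm of~\cite{hong} follows, is therefore still permanent.
\item The values of $V$ in a set of columns can be maintained in constant amortized time, provided that the set only gains columns.
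\item A block of columns whose $M$-values are known can be swept with the rows in the \emph{opposite} order. In that direction the useful part of the block only gains columns.
\end{itemize}

\subsubsection{The First Observation}

Write $[\,\cdot\,]$ for the indicator of a condition, and put $V(h,h)=M(h)$. Equation~\eqref{eq:K} gives
\begin{equation}\label{eq:step}
V(h-1,j)=V(h,j)+d_h\,[\,j<\ell(h)\,]\qquad(1\le h\le j\le n).
\end{equation}

\begin{lemma}\label{lem:mono}
\emph{(a)} $U(h,i)$ is nondecreasing in $i$.
\emph{(b)} Let $h'\le h<\min(i,j)$. If $V(h,j)\le U(h,i)$, then $V(h',j)\le U(h',i)$.
\end{lemma}
\begin{proof}
Both terms of~\eqref{eq:U} are nondecreasing in $i$, which proves (a). Part (b) follows from
\[
V(h',j)-V(h,j)\ \le\ \sum_{h'<v\le h}d_v\ \le\ U(h',i)-U(h,i),
\]
where the first inequality comes from~\eqref{eq:step} and the second from~\eqref{eq:U}.
\end{proof}

For $h+1<p$, let $Y(h,p)=\min_{h<j<p}V(h,j)$. We say that row $h$ has a \emph{crossover at $p$} if $Y(h,p)\le U(h,p)$.

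\begin{lemma}\label{lem:cross}
If row $h$ has no crossover at $p$, then $\min_{h<j<p}A(h,j)=Y(h,p)$. If it has one, then $M(h')=\min_{h'<j<p}A(h',j)$ for every $h'\le h$.
\end{lemma}
\begin{proof}
In the first case $V(h,j)>U(h,p)\ge U(h,j)$ for $h<j<p$, so $A(h,j)=V(h,j)$. In the second case choose $j$ with $h<j<p$ and $V(h,j)\le U(h,p)$. For $h'\le h$ and $i\ge p$, Lemma~\ref{lem:mono} gives $A(h',j)\le U(h',p)\le A(h',i)$.
\end{proof}

Until a crossover occurs, then, the columns below $p$ matter only through their least $V$. After a crossover, the columns from $p$ on are never needed again.

\subsubsection{The Second Observation}

A \emph{suffix list} holds a sequence $x_1,x_2,\dots$, initially empty, under four operations.
\begin{itemize}
\item $\textsc{Append}(x)$ puts $x$ at the end.
\item $\textsc{Raise}(k,\delta)$, with $\delta\ge0$, adds $\delta$ to every present entry at a position $\ge k$.
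\item $\textsc{Shift}(\delta)$ adds $\delta$, of either sign, to every present entry.
\item $\textsc{Min}$ returns the least entry and its position, or $\infty$ if the list is empty.
\end{itemize}
We implement it by the folklore method of storing the differences between successive prefix minima. The method needs the following special case of the set union theorem of Gabow and Tarjan.

\begin{fact}[\cite{gabow}]\label{fact:gt}
Start with the set $\{1,\dots,N+1\}$. Any online sequence of $N'$ operations, each of which deletes an element other than $N+1$ or finds the least remaining element $\ge k$, takes $O(N+N')$ time, including initialization.
\end{fact}

\begin{lemma}\label{lem:list}
A suffix list of capacity $N$ performs any $N'$ operations in $O(N+N')$ time.
\end{lemma}
\begin{proof}
We mark some positions so that two conditions hold:
\begin{enumerate}
\item[(i)] the marked entries are strictly decreasing;
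\item[(ii)] for each unmarked position $f$ there is an $e<f$ with $x_e\le x_f$.
\end{enumerate}
Then position $1$ is marked, and the last marked entry is a minimum. We store its value $\mu$ and a doubly linked list of the marked positions. For each marked $f>1$ we store the gap $\gamma_f=x_e-x_f$, where $e$ is the previous marked position. The set of Fact~\ref{fact:gt} holds the marked positions, the unused positions and $N+1$.

\textsc{Min} and \textsc{Shift} read or change only $\mu$ and the end of the linked list. $\textsc{Append}(x)$ marks the new position, records its gap and updates $\mu$ if $x$ is below the current minimum. Otherwise it deletes the new position from the set.

$\textsc{Raise}(k,\delta)$ preserves (ii), since a later entry rises at least as much as an earlier one. We find the first marked position $f\ge k$. If there is none, no stored value changes. Otherwise we add $\delta$ to $\mu$, and we are done if $f=1$. If $f>1$, we subtract $\delta$ from $\gamma_f$, which is the only gap that changes. While $\gamma_f\le0$, we unmark $f$, as (ii) permits, and delete it from the set. If another marked position follows, we add $\gamma_f$ to its gap and continue from that position. If none follows, we add $\gamma_f$ to $\mu$ and stop. This restores (i).

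Each position is deleted at most once. Apart from these deletions, an operation takes constant time and at most one search. Fact~\ref{fact:gt} gives the bound.
\end{proof}

\subsubsection{The Third Observation}

\begin{lemma}\label{lem:batch}
Let $0\le a<p\le q\le n$, and suppose that $M(p),\dots,M(q)$ are known. The values
\[
R(h)=\min_{p\le i\le q}A(h,i)\qquad(a\le h<p),
\]
with a minimizing column for each, can be computed in $O(q-a)$ time.
\end{lemma}
\begin{proof}
Let $P(h,i)=\min_{p\le j\le i}V(h,j)$, with $P(h,p-1)=\infty$. Let $\tau(h)$ be the least $i\in[p,q]$ such that $P(h,i)\le U(h,i)$, or $q+1$ if there is none. Within this proof, read $U(h,q+1)$ as $\infty$.

\emph{A formula for $R$.} With $\tau=\tau(h)$, we claim that
\begin{equation}\label{eq:R}
R(h)=\min\bigl(P(h,\tau-1),\,U(h,\tau)\bigr).
\end{equation}
The right side is a lower bound, because $A(h,i)\ge P(h,\tau-1)$ for $i<\tau$ and $A(h,i)\ge U(h,\tau)$ for $i\ge\tau$. We find a column that attains it in each of two cases.

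If $P(h,\tau-1)\le U(h,\tau)$, then $\tau>p$. Let $j$ attain $P(h,\tau-1)$. By the minimality of $\tau$, we have $U(h,j)\le U(h,\tau-1)<P(h,\tau-1)$, so $A(h,j)=P(h,\tau-1)$.

Otherwise $\tau\le q$ and $P(h,\tau)\le U(h,\tau)<P(h,\tau-1)$. Hence $V(h,\tau)=P(h,\tau)\le U(h,\tau)$, and $A(h,\tau)=U(h,\tau)$.

\emph{The sweep.} Lemma~\ref{lem:mono}(b) gives $\tau(h-1)\le\tau(h)$. We visit the rows in the increasing order $h=a,\dots,p-1$. We keep a pointer $t\le\tau(h)$, initially $p$, and a suffix list that holds $V(h,p),\dots,V(h,t-1)$ in this order.

In row $h$, as long as $t\le q$ and $\min(\textsc{Min},V(h,t))>U(h,t)$, we append $V(h,t)$ and increase $t$. The pointer stops at $\tau(h)$, and then~\eqref{eq:R} gives $R(h)$ and its column. To pass from row $h-1$ to row $h$, rewrite~\eqref{eq:step} as
\[
V(h,j)=V(h-1,j)-d_h+d_h\,[\,j\ge\ell(h)\,].
\]
This is one \textsc{Shift} and at most one \textsc{Raise}. The sweep therefore makes $O(q-a)$ list operations.

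\emph{Evaluating $U$ and $V$.} For $h<p\le t$, the maximum in~\eqref{eq:U} is the larger of $\max_{h\le k<p}b_k$ and $\max_{p-1\le k<t}b_k$. We tabulate both in $O(q-a)$ time, after which each $U(h,t)$ takes constant time.

For $V$, we keep the current value $V(h,t)$ while $t\le q$, and the differences $\Delta_j=V(h,j)-V(h,j-1)$ for $p<j\le q$. With $K(a,a)=0$ we have
\[
K(a,j)-K(a,j-1)=d_j-\sum_{v>a,\ \ell(v)=j}d_v ,
\]
so one pass over $v=a+1,\dots,q$ and a prefix sum initialize these values for row $a$. Increasing $t$ adds one difference to the current value. Passing to row $h$ subtracts $d_h[\,t<\ell(h)\,]$ from the current value, and adds $d_h$ to $\Delta_{\ell(h)}$ if $p<\ell(h)\le q$. No other difference changes. Each step takes constant time, and Lemma~\ref{lem:list} completes the proof.
\end{proof}

\subsubsection{The Linear Time Algorithm}

Algorithm~\ref{alg:main} splits the useful columns at a position $p$, much as the folklore two-stack queue splits a sliding window. The \emph{old} columns $p,\dots,q$ are handled by Lemma~\ref{lem:batch}. The \emph{new} columns, those below $p$, enter a suffix list as their $M$-values become known. At a crossover the old columns are dropped and the new ones take their place. The reversed sweep must be told how many rows to cover before we know where the crossover is, so we guess this number $L$ by doubling.

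\begin{algorithm}[ht]
\caption{Dynamic Checkpoint Selection on a Computation Graph}\label{alg:main}
\begin{algorithmic}[1]
\State $M(n)\gets0$;\quad $p\gets n$;\quad $q\gets n$;\quad $L\gets1$
\Loop \Comment{one round}
  \State $a\gets\max(0,p-L)$
  \State Compute $R(a),\dots,R(p-1)$ by Lemma~\ref{lem:batch}
  \State $M(p-1)\gets R(p-1)$ \label{ln:first}
  \State Create an empty suffix list of capacity $L$
  \For{$h\gets p-2$ down to $a$}
    \State $\textsc{Append}(M(h+1))$ \label{ln:append}
    \State $\textsc{Raise}\bigl(\max(1,\,p+1-\ell(h+1)),\ d_{h+1}\bigr)$ \label{ln:raise}
    \If{$\textsc{Min}\le U(h,p)$}
      \State Record a crossover in row $h$ and leave the \textbf{for} loop
    \EndIf
    \State $M(h)\gets\min(R(h),\textsc{Min})$ \label{ln:set}
  \EndFor
  \If{this round recorded a crossover, in row $h$}
    \State $q\gets p-1$;\quad $p\gets h+1$;\quad $L\gets q-p+1$
  \ElsIf{$a=0$}
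    \State \Return $d_0+M(0)$
  \Else
    \State $L\gets2L$
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every computation graph with $n$ operations in a given execution order, $m$ edges and nonnegative tensor sizes, a cut set that minimizes~\eqref{eq:peak} can be found deterministically in $O(n+m)$ time.
\end{theorem}
\begin{proof}
\emph{Correctness.} We show that at the start of every round $1\le p\le q$, the values $M(p),\dots,M(n)$ are correct, and
\begin{equation}\label{eq:inv}
M(h)=\min_{h<i\le q}A(h,i)\qquad\text{for all }h<p .
\end{equation}
This holds initially by~\eqref{eq:M}. Suppose that it holds at the start of a round. Then line~\ref{ln:first} is correct by~\eqref{eq:inv}.

Column $j$ occupies position $p-j$ of the list. Line~\ref{ln:append} appends $V(h+1,h+1)$, and line~\ref{ln:raise} adds $d_{h+1}$ to exactly the columns $j<\ell(h+1)$. By~\eqref{eq:step} and induction, the list then holds $V(h,p-1),\dots,V(h,h+1)$. So \textsc{Min} returns $Y(h,p)$, and the test detects a crossover at $p$.

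If row $h$ has no crossover, line~\ref{ln:set} is correct by~\eqref{eq:inv} and the first part of Lemma~\ref{lem:cross}. If it has one, then $M(h+1),\dots,M(n)$ are known, and the second part of Lemma~\ref{lem:cross} is~\eqref{eq:inv} for the new $p$ and $q$. Doubling $L$ does not affect the invariant. By Lemma~\ref{lem:dp}, the returned value is optimal. Both $R(h)$ and \textsc{Min} come with a minimizing column, so we also obtain an optimal cut set.

\emph{Running time.} We always have $L\ge q-p+1$. A round therefore takes $O(L)$ time, by Lemmas~\ref{lem:list} and~\ref{lem:batch}; the values $U(h,p)$ come from the tables built in Lemma~\ref{lem:batch}.

Call a maximal sequence of rounds with the same $p$ a \emph{stage}. Let $w_s\ge1$ be the number of distinct rows whose $M$-value is set in stage $s$, and put $w_0=1$. Different stages set different rows, so $\sum_{s\ge1}w_s\le n$. Stage $s$ begins with $L=w_{s-1}$, and $L$ doubles from each of its rounds to the next. A round that is not the last of its stage has $a=p-L$ and sets $L$ rows, so it has $L\le w_s$. Hence the stage ends, and its last round has $L\le\max(w_{s-1},2w_s)$. Summing the geometric series, the stage takes $O(w_{s-1}+w_s)$ time.

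All stages together take $O(n)$ time, and the preprocessing takes $O(n+m)$.
\end{proof}

The proof does not use the definition of $b_k$, so each $b_k$ may be any nonnegative number, such as a measured buffer size that includes workspace. It also remains valid if $d_v$ is replaced in~\eqref{eq:U}, and only there, by any $\bar d_v\ge d_v$. The inequality $K\le U$ and Lemma~\ref{lem:mono} still hold, and $U$ is evaluated in the same way. Theorem~\ref{thm:main} thus also covers operations that save internal results for the backward phase, a feature modeled in~\cite{beaumont}.

\section{Hardness of Two Extensions}

Two choices that do not arise in a linear network were fixed in Section~\ref{sec:model}: the execution order, and the time at which a checkpoint with distant readers is freed. We now examine each of them.

\subsection{Choosing the Execution Order}

We reduce from \textsc{Register Sufficiency}, which is NP-complete~\cite{sethi},~\cite[Problem PO1]{garey}. After joining all sinks to a new one, it reads as follows. Given a directed acyclic graph with one sink and an integer $\rho\ge1$, is there a topological order in which every prefix has at most $\rho$ vertices with a successor outside the prefix?

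\begin{theorem}\label{thm:order}
Minimizing~\eqref{eq:peak} over all topological orders and cut sets is strongly NP-hard.
\end{theorem}
\begin{proof}
Give size $1$ to each of the $N$ vertices of the instance, where we may assume $\rho\le N$. Add an input of size $0$ that feeds every source. After the sink, add a tensor of size $0$ and then an output of size $B=N+\rho$. In every topological order the original vertices occupy positions $1,\dots,N$.

The last segment contains the output. So a peak of at most $B$ requires that no unit tensor is a checkpoint or lies in the last segment. A cut at position $c$ makes tensor $c$ a checkpoint, so this forces $C=\{0,N+1,N+2\}$. For that cut set the peak is $\max(B,\ N+\max_{k\le N}b_k)$. Here $b_0=0$ and $b_N=1$, and for $0<k<N$ the value $b_k$ counts the vertices among the first $k$ that have a later successor. Hence a peak of at most $B$ is achievable exactly when the instance is positive.
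\end{proof}

\subsection{Releasing Checkpoints Eagerly}

Algorithm~\ref{alg:train} frees a checkpoint when the backward phase reaches the operation that produced it. A runtime could instead free it once all later segments that read it are finished. Under this \emph{eager} rule, segment $(h,i]$ is charged $d_0+U(h,i)$ plus the sizes of the \emph{held} tensors. These are the tensors $v$ with $1\le v\le h$ that are read by some operation $u\le i$ in a later segment than $v$. Let $\Peak_e(C)$ be the largest charge. On linear networks the two rules agree.

Every held tensor is a checkpoint. A checkpoint $v\le h$ that is not held has $\ell(v)>i$, so it belongs to $F(h)$. With $b^*=\max_k b_k$, every cut set therefore satisfies
\[
\Peak_e(C)\le\Peak(C)\le\Peak_e(C)+b^*\qquad\text{and}\qquad b^*\le\Peak_e(C).
\]
Under the eager rule, the cut set of Theorem~\ref{thm:main} is thus within $b^*$ of the optimum, and within a factor of $2$. The exact optimum is harder to find.

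\begin{theorem}\label{thm:eager}
Minimizing $\Peak_e$ is NP-hard, even when the execution order is given.
\end{theorem}
\begin{proof}
We reduce from \textsc{Partition}~\cite{garey}: given positive integers $x_1,\dots,x_s$ of sum $2X$, decide whether some subset has sum $X$. Write $x(I)=\sum_{j\in I}x_j$. Put $H=20X$, $H'=25X$, $Z=52X$ and $B=57X$. Take the linear network with sizes
\[
0,\quad H,2x_1,x_1,\quad\dots,\quad H,2x_s,x_s,\quad H,\ 0,\ H',\ 0,\ 0^*,\ Z,
\]
and let the starred operation also read all the tensors labeled $2x_j$.

Suppose that $\Peak_e(C)\le B$. At the last segment all earlier checkpoints are held, and $Z+H>B$. So no tensor labeled $H$ or $H'$ is a checkpoint or lies in the last segment. In particular no cut directly follows such a tensor, and it counts both in its segment and in that segment's gradient buffer. As $3H>B$, no segment contains two tensors labeled $H$.

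Let $I$ be the set of $j$ with a cut directly after $2x_j$, and let $J$ be the set of $j$ with a cut directly after $x_j$. By the previous paragraph $I\cup J=\{1,\dots,s\}$. At the last segment all tensors $2x_j$ are held, and so are the tensors $x_j$ with $j\in J$. Hence $4X+x(J)+Z\le B$, that is, $x(J)\le X$. The segment of $H'$ has $U\ge2H'+4X=54X$, and it holds the tensor before each of these cuts. Hence $2x(I)+x(J)\le3X$. Since $x(I)\ge2X-x(J)$, this gives $x(J)\ge X$. So $x(J)=X$.

Conversely, let $x(J)=X$ and let $I$ be the complement of $J$. Cut after $2x_j$ for $j\in I$, after $x_j$ for $j\in J$, and after every tensor of size $0$. Each segment before that of $H'$ contains one tensor labeled $H$. The tensors $2x_j$ and $x_j$ have total size $6X$, so such a segment is charged at most $2(H+6X)\le B$. The last three segments are charged $3X+54X$, $5X+4X$ and $5X+Z$. None of these exceeds $B$.
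\end{proof}

\section{Conclusion and Future Work}

Skip connections add only the cost of reading the graph to the complexity of dynamic checkpoint selection. Once the execution order is known, optimal checkpoints can be found in linear time on every computation graph. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm can also optimize the order, or handle eager release exactly. For the older objective on linear networks, we have lowered the exponent from $3$ to $5/2$.

Two algorithmic questions remain. The first is whether the checkpoint selection problem can be solved in nearly quadratic time. The second is whether the eager objective has an approximation scheme, which our reduction from \textsc{Partition} does not exclude. It would also be useful to compare~\eqref{eq:peak} with measured memory on branching networks, as Hong et al.\ did for linear ones.

\end{document}
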